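# Sharp Efficiency of Constrained Plug-ins Under Arbitrarily Weak Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased plug-in estimators are often more stable than augmented inverse propensity weighting (AIPW) when overlap is poor. Classical theory cannot explain this. It gives all debiased estimators the same limit when the efficiency bound is finite, and no benchmark when it is infinite. We derive an efficiency bound for error quantiles that needs no lower bound or moment condition on the propensity score, together with a plug-in that attains it. The estimator imposes the first-order constraint of the C-Learner separately on each cell of a geometric partition, and truncates no weights. For bounded outcomes and arbitrary nuisance fits, its error at confidence $1-\delta$ is controlled, up to a doubly robust remainder, by the largest change of the estimand over a Kullback–Leibler ball of radius $\log(1/\delta)/n$. This holds in finite samples, and one estimator serves all small $\delta$. For binary outcomes and accurate fits, no comparably robust estimator improves the leading constant. The constant recovers the semiparametric variance bound when that bound is finite, and remains explicit for polynomial propensity tails. With tail exponent below one, the optimal error has lighter than Gaussian tails. We prove that AIPW then loses an unbounded factor under every truncation rule fixed in advance.

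## 1 Introduction

Estimates of an average treatment effect (ATE) are usually debiased with inverse propensity weights. The correction can be added to the estimate, as in AIPW [3], or absorbed into the outcome model, as in targeted maximum likelihood estimation (TMLE) [9, 22]. Both routes attain the semiparametric variance bound [10]. They can nevertheless behave very differently when some propensities are small [14, 24], and analysts often respond by truncating the weights.

Cai, Fonseca, Hou, and Namkoong [5] argue that keeping the plug-in form gives stability without such adjustments. Their C-Learner fits the outcome model subject to a zero first-order correction. They prove that it improves on AIPW and TMLE in a correctly specified Gaussian linear model with known propensities. They leave open a general ordering of debiasing methods, as well as estimated propensities and misspecified outcomes. An ordering needs a benchmark, and under weak overlap the variance bound is infinite.

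In this paper, we compare estimators by the error that they exceed with probability $\delta$. For a binary outcome with regression $\mu^\star$, propensity $\pi^\star$, and mean $\psi$, the benchmark is $\Omega(\log(1/\delta)/n)$, where

$$
\Omega(r)=\inf_{\lambda>0}\frac{r+\Lambda(\lambda)}{\lambda},\qquad
\Lambda(\lambda)=\log P\Big[\max_{m\in[0,1]}e^{\lambda(m-\psi)}\big\{1-\pi^\star+\pi^\star e^{-\mathrm{kl}(m,\mu^\star)}\big\}\Big],
\tag{1}
$$

and $\mathrm{kl}$ is the Bernoulli divergence. This quantity is always finite. When the classical bound $V$ is finite, $\Omega(r)\sim\sqrt{2Vr}$ as $r\to0$.

We attain the benchmark by replacing the single constraint of [5] with one constraint per cell, where the cells are geometric in the fitted propensity (Section 3). Our main result is a finite-sample tail bound for this *stratified C-Learner*. It allows any covariate space, any positive propensity, and any nuisance fits. A lower bound shows that its leading constant cannot be improved, even at a single distribution, by an estimator that remains rate-optimal under local errors in the nuisance fits (Section 4.1).

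The benchmark also separates methods that share a classical limit. Suppose $P(\pi^\star\le t)\asymp t^\alpha$ with $\alpha<1$. Our estimator exceeds $k$ times the minimax rate with probability at most $\exp(-ck^{1+1/\alpha})$, up to a constant. Every rate-optimal average of fixed scores does so with probability at least $\exp(-Ck\log k)$, however its weights are truncated (Section 4.2).

**Related work.** Khan and Tamer [16] show that weak overlap makes the ATE irregular, and [12, 18] derive nonstandard limits for weighted estimators. Minimax and instance-optimal risks without overlap are known up to constant factors in several models [2, 17, 20, 23]. High-probability guarantees for modified importance weights use a parameter that depends on $\delta$ [19]. The same is true of the affine estimators of Juditsky and Nemirovski [13], which are nearly minimax in convex models at one prescribed level. Such estimators can be combined across levels at the price of a constant factor [6]. To our knowledge, a sharp instance-dependent constant has not been available when the variance bound is infinite.

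Our lower bound uses Bahadur's change of measure [4] with a modulus of continuity in the spirit of Donoho and Liu [7]. Kester and Kallenberg [15] show that maximum likelihood attains Bahadur's bound in exponentially convex families, which suggests the plug-in form. Those results fix the error size as $n$ grows. Here the error may shrink at any admissible speed, and the decisive part of the covariate space moves with $n$ and $\delta$. Stratifying on propensity or prognostic scores is also classical [11, 14, 21]. Our contribution is to show that geometric strata with weighted constraints give optimal tails, at a cost that does not grow with the total number of strata.

## 2 Background

### 2.1 Missing Outcomes and First-Order Correction

As in [5], we study the mean of a missing outcome, which is one arm of the ATE. We observe i.i.d. copies of $(X,A,Y)\sim P$, where $A\in\{0,1\}$, $Y=AY(1)$, $Y(1)\in[0,1]$, and $Y(1)\perp A\mid X$. Writing $P[\cdot]$ for expectation, set

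$$
\pi^\star(X)=P(A=1\mid X)>0,\qquad \mu^\star(X)=P[Y\mid A=1,X],\qquad \psi=P[\mu^\star].
$$

The classical bound is $V=\mathrm{Var}(\mu^\star)+P[\mathrm{Var}(Y\mid A=1,X)/\pi^\star]$.

The fits $\hat\mu\in[0,1]$ and $\hat\pi\in(0,1]$ come from an independent training fold. All finite-sample statements condition on that fold. The evaluation fold has size $n$ and empirical measure $P_n$. AIPW reports $P_n[\hat\mu+A(Y-\hat\mu)/\hat\pi]$. TMLE and the C-Learner report $P_n[\tilde\mu]$ for an updated model that satisfies

$$
P_n\big[A(Y-\tilde\mu)/\hat\pi\big]=0.\tag{2}
$$

### 2.2 Measuring Difficulty Without Overlap

For another law $Q$ of the observed data, define $\pi_Q$, $\mu_Q$, and $\psi(Q)=Q[\mu_Q]$ in the same way. Where $\pi_Q=0$, we allow $\mu_Q$ to take any value in $[0,1]$. Let

$$
\omega(r;P)=\sup\{\psi(Q)-\psi(P):\mathrm{KL}(Q\|P)\le r\},\qquad
\rho(r;P)=\min_{0<\lambda\le1}\max\Big\{\frac r\lambda,\;P\Big[\frac{\lambda}{\lambda+\pi^\star}\Big]\Big\}.
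$$

The modulus $\omega$ will give the sharp constant, and $\rho(r):=\rho(r;P)$ gives the order. For $r\le1$, we have $\rho(r)\asymp\sqrt r$ if $P[1/\pi^\star]<\infty$, and $\rho(r)\asymp r^{\alpha/(1+\alpha)}$ if $P(\pi^\star\le t)\asymp t^\alpha$ with $\alpha<1$.

**Lemma 1 (The modulus).** *We always have $\omega(r;P)\le16\rho(r)$. For binary outcomes, $\omega(r;P)\le\Omega(r)$. If in addition $\eta\le\mu^\star\le1-\eta$ and $r\le1/2$, then $\omega(r;P)\ge\eta\rho(r)$, and this change is achieved by altering only the outcome regression.*

By the last claim and the Bretagnolle–Huber inequality, for $L\le n/2$ every estimator errs by at least $\eta\rho(L/n)/2$ with probability at least $e^{-L}/4$ under one of two laws. This is true even if it knows $\pi^\star$ and $L$.

## 3 Stratified Constrained Learning

Fix a resolution $\gamma\in(0,1]$, and assign $x$ to the cell

$$
S(x)=\big(\lfloor\gamma^{-1}\log\hat\pi(x)\rfloor,\ \lfloor\gamma^{-1}\hat\mu(x)\rfloor\big).
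$$

We shift the outcome model by a constant $\hat\epsilon_k$ on each cell $k$, and require

$$
P_n\Big[\mathbf 1\{S=k\}\frac{A}{\hat\pi}(Y-\hat\mu-\hat\epsilon_k)\Big]=0\quad\text{for every }k,
\qquad \hat\psi:=P_n[\hat\mu+\hat\epsilon_S].\tag{3}
$$

Thus $\hat\epsilon_k$ is the weighted mean residual in its cell. We set $\hat\epsilon_k=0$ if the cell has no observed outcome.

**Relation to existing corrections.** Summing the constraints gives (2), and using a single cell gives self-normalized AIPW. In (3), weights are compared only within a cell, where they differ by a factor of at most $e^\gamma$. An extreme weight therefore cannot move predictions elsewhere. The resolution $\gamma$ does not depend on the overlap or on the confidence level.

**The remainder.** Replacing $P_n$ by $P$ in (3) gives the value $\psi+B$, where

$$
B=P\big[(w-1)(\mu^\star-\hat\mu)\big],\qquad w=\frac{\pi^\star/\hat\pi}{P[\pi^\star/\hat\pi\mid S]}.
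$$

This is a product of nuisance errors. It vanishes if, on each cell, either $\pi^\star/\hat\pi$ or $\mu^\star-\hat\mu$ is constant. The usual asymptotic guarantee is retained.

**Proposition 1 (Classical efficiency).** *Fix $P$ and $\gamma$. Suppose $\pi^\star,\hat\pi\ge\eta>0$, both fits are consistent in $L_2(P)$, and the product of their errors is $o_P(n^{-1/2})$. Then $\sqrt n(\hat\psi-\psi)\Rightarrow N(0,V)$.*

## 4 Efficiency in the Tails

Let $\bar P$ be the law of $(S,A,Y)$, which treats the cell as the only covariate. For cells of positive probability, write

$$
p_k=P(S=k),\qquad \pi_k=P(A=1\mid S=k),\qquad \mu_k=P[Y\mid A=1,S=k].
$$

There may be infinitely many cells. Our bounds depend only on how many have comparable propensities,

$$
D=\sup_{t>0}\#\{k:t<\pi_k\le2t\}.
$$

If $1/b\le\pi^\star/\hat\pi\le b$, then $D\le C\gamma^{-2}\log(2b)$, whatever the overlap. Throughout, $L$ stands for $\log(1/\delta)$.

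### 4.1 Matching Upper and Lower Bounds

**Theorem 1 (Finite-sample tails).** *There is a universal constant $C$ such that, for every $P$, $\hat\mu$, $\hat\pi$, $n$, $\gamma\in(0,1]$, and $L\ge D/\gamma$,*

$$
P^n\Big\{\hat\psi-\psi-B>\omega\big((1+C\sqrt\gamma)L/n;\bar P\big)+C\sqrt\gamma\,\rho(L/n)\Big\}\le e^{-L}.
$$

*The same bound holds for the lower tail after replacing $Y(1)$ by $1-Y(1)$. In particular, $|\hat\psi-\psi-B|\le C\rho(L/n)$ with probability at least $1-2e^{-L}$.*

The rate $\rho$ involves the true propensity, not the fitted weights. If the propensity is known, then $B=0$ and the estimator has the optimal order at every confidence level, however poor the outcome fit is.

For the leading constant to be optimal, the cells must capture the variation in the nuisance functions.

**Assumption 1 (Accurate cells).** *The outcome is binary, $\eta\le\mu^\star\le1-\eta$, and $\pi^\star\le1-\eta$ for some $\eta>0$. On each cell, $\mu^\star$ and $\log\pi^\star$ vary by at most $3\gamma$.*

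The last condition holds if $|\hat\mu-\mu^\star|\le\gamma$ and $|\log(\hat\pi/\pi^\star)|\le\gamma$. No lower bound is placed on $\pi^\star$.

Every efficiency bound must exclude estimators that simply report the truth at one law. Let $\mathcal M$ consist of all laws $Q$ with binary outcomes for which $\pi_Q/\hat\pi$ is constant on each cell and lies in $[\eta,1]$. The covariate law and outcome regression are unrestricted. For $M\ge1$, call an estimator $T$ *$M$-regular* if

$$
Q^n\{|T-\psi(Q)|>M\rho(1/n;Q)\}\le\gamma\qquad\text{for all }Q\in\mathcal M.
$$

This asks only for the right order of error at one fixed confidence level. On $\mathcal M$ we have $B=0$ and bounded $D$. Theorem 1 therefore makes $\hat\psi$ regular, with $M$ depending only on $\eta$ and $\gamma$.

**Theorem 2 (Lower bound).** *Suppose Assumption 1 holds with $\hat\pi=\pi^\star$ and $\gamma\le1/4$. Let $L\ge1/\gamma$, and let $T$ be any $M$-regular estimator, possibly depending on $P$ and $L$. Then*

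$$
P^n\Big\{T-\psi\ge\omega\Big(\frac{L/n}{1+C\gamma};\bar P\Big)-C\gamma\,\rho(L/n)-C'\rho(1/n)\Big\}\ge e^{-L},
$$

*where $C$ depends only on $\eta$, and $C'$ only on $\eta,\gamma,M$.*

The two theorems have the same leading term for small $\gamma$, once the tail error $\rho(L/n)$ dominates the typical error $\rho(1/n)$. We next express that term without reference to the cells. Table 1 gives three regimes.

| Overlap | $\Lambda(\lambda)$ as $\lambda\to0$ | $\Omega(r)$ as $r\to0$ |
|---|---|---|
| $P[1/\pi^\star]<\infty$ | $V\lambda^2/2$ | $\sqrt{2Vr}$ |
| $P(\pi^\star\le t)\sim\kappa t$ | $\frac12\kappa\sigma_0^2\lambda^2\log(1/\lambda)$ | $\sqrt{\kappa\sigma_0^2\,r\log(1/r)}$ |
| $P(\pi^\star\le t)\sim\kappa t^\alpha$, $0<\alpha<1$ | $I\lambda^{1+\alpha}$ | $(1+\alpha)I^{1/(1+\alpha)}(r/\alpha)^{\alpha/(1+\alpha)}$ |

**Table 1.** Asymptotic forms of (1) when $\eta\le\mu^\star\le1-\eta$. The last two rows assume $\kappa>0$ and $\mu^\star(x)\to\mu_0$ uniformly as $\pi^\star(x)\to0$. Here $\sigma_0^2=\mu_0(1-\mu_0)$ and

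$$
I=\kappa\int_0^\infty H(s)\,\alpha s^{\alpha-1}ds,\qquad H(s)=\max_{m\in[0,1]}\big\{m-\mu_0-s\,(1-e^{-\mathrm{kl}(m,\mu_0)})\big\}.
$$

**Corollary 1 (Efficiency bound).** *Suppose Assumption 1 holds.*

*(a) (Attainment.) For a constant $C$ depending only on $\eta$, and all $D/\gamma\le L\le n/2$,*

$$
P^n\{\hat\psi-\psi-B>(1+C\sqrt\gamma)\,\Omega(L/n)\}\le e^{-L}.
$$

*(b) (Optimality.) Fix $P$ in any regime of Table 1, take $\hat\pi=\pi^\star$, and fix a sufficiently small $\gamma$. Let $T_n$ be $M$-regular for a fixed $M$, and let $L_n\to\infty$ with $L_n=o(n)$. For a constant $C$ depending only on $\eta$ and $\alpha$, and all large $n$,*

$$
P^n\{T_n-\psi\ge(1-C\sqrt\gamma)\,\Omega(L_n/n)\}\ge e^{-L_n}.
$$

### 4.2 Comparison with One-Step Estimation and Targeting

The next result uses known propensities, so no method is penalized for estimating them.

**Theorem 3 (Ordering under weak overlap).** *Let the outcome be binary, $\hat\pi=\pi^\star$, and $P(\pi^\star\le t)\sim\kappa t^\alpha$ with $0<\alpha<1$. Put $\rho_n=n^{-\alpha/(1+\alpha)}$. The following hold for all large $n$, with constants independent of $n$ and $k$.*

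*(a) (Stratified C-Learner.) For every $\mu^\star$, $\hat\mu$, and $k>0$,*

$$
P^n\{|\hat\psi-\psi|>k\rho_n\}\le C\exp(-ck^{1+1/\alpha}).
$$

*(b) (Averages.) Let $T=P_n[\phi_n(X,A,Y)]$ for any fixed function $\phi_n$. Suppose that $|T-\psi|\le M\rho_n$ with probability at least $0.9$ under every outcome regression. If $\eta\le\mu^\star\le1-\eta$, then for every integer $2\le k\le n$,*

$$
P^n\{|T-\psi|\ge ck\rho_n\}\ge\exp(-Ck\log k).
$$

*(c) (One constraint.) Take $\hat\mu\equiv1/2$ and $\mu^\star\equiv1/4$. Suppose $\tilde\mu$ solves (2) and moves all predictions in the same direction. Then*

$$
P^n\{P_n[\tilde\mu]-\psi\ge1/4\}\ge n^{-C}.
$$

Part (b) covers AIPW with any clipping, trimming, or smoothing rule chosen before seeing the evaluation fold. Such a rule either misses the optimal rate at fixed confidence, or has error quantile of order at least $\rho_nL/\log L$. The optimal order is $\rho_nL^{\alpha/(1+\alpha)}$. Part (c) covers self-normalized AIPW and TMLE with either the linear or the logistic link. A bounded plug-in alone is therefore not enough.

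**The value of knowing the propensity.** Robustness to propensity errors cannot be dropped from Theorem 2. With known propensities, AIPW with any imputation $f\in[0,1]$ has mean absolute error $O(\rho(1/n))$ (Appendix E). Take $f=(\pi^\star/\lambda)\log(1-\mu^\star+\mu^\star e^{\lambda/\pi^\star})$. Its score $\phi=f+A(Y-f)/\pi^\star$ satisfies

$$
P[e^{\lambda\phi}\mid X]=e^{\lambda f}=\max_m e^{\lambda m-\pi^\star\mathrm{kl}(m,\mu^\star)}.
$$

Chernoff's inequality then gives a one-sided bound, at one level, with $\mathrm{kl}$ in place of $1-e^{-\mathrm{kl}}$ in $H$. This strictly lowers the constant in the last row of Table 1. In contrast, knowing the propensity does not change $V$ [10]. The two-sided error of this estimator is still subject to Theorem 3(b).

### 4.3 Main Ideas and Proof Sketch

Each confidence level determines a propensity scale $\lambda$, the minimizer in $\rho(L/n)$. The proof separates the cells into three groups.

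- Far below this scale, an alternative law can hide all outcomes at negligible cost. The largest error that the plug-in can make there is already included in $\omega$.
- Far above this scale, the plug-in is nearly a single empirical mean. Its remainders decay like $1/\pi_k$, so their sum is geometric.
- Near this scale, linearization fails, but only boundedly many cells are involved.

The estimator is thus controlled by boundedly many empirical means. With probability about $1-e^{-L}$, some law within divergence about $L/n$ of $\bar P$ reproduces all of them. The estimate cannot much exceed the estimand under that law. Only the proof uses $\lambda$, which is why one estimator serves every confidence level.

## 5 Discussion

Under weak overlap, the plug-in form provides a gain that no fixed modification of inverse propensity weights can reproduce. Imposing the first-order constraint at every propensity scale realizes this gain and attains a sharp efficiency bound.

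Our guarantee differs from the root-$n$ result of [5], which extrapolates through a correct linear model. We do not trust the outcome model where outcomes are rare, so the rate $\rho$ is unavoidable.

Several limitations remain. The matching lower bound is for binary outcomes, and the constant is sharp only as the confidence level grows and the resolution shrinks. The sample size in our bounds is that of the evaluation fold. Cross-fitting preserves their order by a union bound, but we have not shown that it preserves the constant. Theorem 3 does not cover truncation chosen from the evaluation data, or C-Learners over arbitrary model classes. We have not optimized the universal constants or studied the estimator empirically.

## Appendix A. Proof of Lemma 1

**Preliminaries.** Write $g_\lambda=\lambda/(\lambda+\pi^\star)$, and let $\lambda_r$ attain the minimum in $\rho(r)$. Since $r/\lambda$ decreases and $P[g_\lambda]$ increases in $\lambda$,

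$$
\rho(r)=r/\lambda_r\ge P[g_{\lambda_r}]\ge\lambda_r/2.\tag{4}
$$

The first inequality is an equality if $r\le1/2$. It follows that $\rho(r)\ge\max\{r,\sqrt{r/2}\}$. The definition gives $\rho(Kr)\le K\rho(r)$ for $K\ge1$. Jensen's inequality gives $P[\lambda/(\lambda+\pi_S)]\le P[g_\lambda]$, so $\rho(r;\bar P)\le\rho(r)$.

Let $d(x)$ be the divergence of the conditional law of $(A,Y)$ given $X=x$ under $Q$ from that under $P$. The chain rule reads $\mathrm{KL}(Q\|P)=\mathrm{KL}(Q_X\|P_X)+Q[d]$. With $\Delta=\mu_Q-\mu^\star$, we claim that

$$
|\pi_Q-\pi^\star|\,|\Delta|\le4d,\qquad \pi^\star\Delta^2\le8d.\tag{5}
$$

The standard lower bound on $\mathrm{kl}$ and Pinsker's inequality give

$$
d\ge\frac{(\pi_Q-\pi^\star)^2}{2\max(\pi_Q,\pi^\star)}+2\pi_Q\Delta^2.
$$

If $\pi_Q\ge\pi^\star/2$, the maximum is at most $2\pi_Q$, and (5) follows from $2ab\le a^2+b^2$. Otherwise $d\ge(\pi^\star-\pi_Q)/4\ge\pi^\star/8$, and (5) follows from $|\Delta|\le1$.

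We also use the entropy inequality $Q[f]\le\mathrm{KL}(Q\|P)+\log P[e^f]$ for bounded $f$ [8]. For $0\le g\le1$ and $t>0$, it gives

$$
t\,Q[g]\le\mathrm{KL}(Q\|P)+(e^t-1)P[g].\tag{6}
$$

**The order of the modulus.** Suppose $\mathrm{KL}(Q\|P)\le r$, and take $\lambda=\lambda_r$. Pointwise,

$$
|\Delta|\le\min(1,\lambda/\pi^\star)+\pi^\star\Delta^2/\lambda\le2g_\lambda+8d/\lambda.
$$

By (4) and (6) with $t=1$, we have $Q[g_\lambda]\le3\rho(r)$. Pinsker's inequality gives $\|Q_X-P_X\|_1\le\sqrt{2r}\le2\rho(r)$. Hence

$$
\|Q_X-P_X\|_1+Q[|\Delta|]\le16\rho(r),\tag{7}
$$

which proves the first claim.

**The dual bound.** For binary outcomes, $d=\mathrm{kl}(\pi_Q,\pi^\star)+\pi_Q\mathrm{kl}(\mu_Q,\mu^\star)$. For $\mu_Q=m$, its minimum over $\pi_Q$ is

$$
J_x(m)=-\log\{1-\pi^\star+\pi^\star e^{-\mathrm{kl}(m,\mu^\star)}\},\quad\text{attained at }\ \pi_Q=\pi^\star e^{J_x(m)-\mathrm{kl}(m,\mu^\star)}.\tag{8}
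$$

Applying the entropy inequality to the covariate laws yields

$$
\lambda\{\psi(Q)-\psi\}-\mathrm{KL}(Q\|P)\le\Lambda(\lambda).\tag{9}
$$

Thus $\omega(r;P)\le\Omega(r)$.

**The lower bound.** Keep $P_X$ and $\pi^\star$, and set $\mu_Q=\mu^\star+\eta g_\lambda$ with $\lambda=\lambda_r$. The mean rises by $\eta\rho(r)$. Bounding $\mathrm{kl}$ by the chi-square divergence gives $\mathrm{KL}(Q\|P)\le P[\pi^\star g_\lambda^2]\le\lambda P[g_\lambda]=r$. ∎

## Appendix B. Proofs of Theorem 1 and Proposition 1

### B.1 Expansion within a cell

Let $\epsilon_k$ be the population version of $\hat\epsilon_k$. Put $\mu^\dagger=\hat\mu+\epsilon_S$, so that $P[\mu^\dagger]=\psi+B$. Define the normalized weight $v=\hat\pi^{-1}/P[\hat\pi^{-1}\mid A=1,S]$. Then

$$
e^{-\gamma}\le v\le e^\gamma,\qquad P[Av\mid S]=\pi_S,\qquad P[Av(Y-\mu^\dagger)\mid S]=0.
$$

Let $\hat p_k=P_n(S=k)$. Let $\bar Y_k$ be the unweighted mean of the observed outcomes in cell $k$, with $\bar Y_k=1$ if there are none. Since $\hat\mu$ and $\log v$ vary by at most $\gamma$ on a cell,

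$$
|\mu^\dagger-\mu_S|\le C\gamma,\qquad \hat\epsilon_k-\epsilon_k\le\bar Y_k-\mu_k+C\gamma.\tag{10}
$$

With sums running over the units in cell $k$, set

$$
\nu_k=n\hat p_k\pi_k,\qquad W_k=\sum_iA_iv_i,\qquad U_k=\sum_iA_iv_i(Y_i-\mu_i^\dagger).
$$

The constraint says that $W_k(\hat\epsilon_k-\epsilon_k)=U_k$. Writing $R_k=(\nu_k-W_k)(\hat\epsilon_k-\epsilon_k)$, we obtain

$$
\hat\psi-\psi-B=(P_n-P)\mu^\dagger+\sum_k\hat p_k(\hat\epsilon_k-\epsilon_k),\qquad
\hat p_k(\hat\epsilon_k-\epsilon_k)=\frac{U_k+R_k}{n\pi_k}.\tag{11}
$$

**Lemma 2.** *Given $S_1,\dots,S_n$, the $R_k$ are independent and satisfy $\mathbb E\,e^{|R_k|/C}\le e$ for a universal $C$.*

*Proof.* Different cells use different units, which gives independence. Bernstein's inequality gives a universal $C_1\ge1$ such that, with conditional probability at least $1-4e^{-t}$,

$$
\max\{|W_k-\nu_k|,|U_k|\}\le C_1(\sqrt{\nu_kt}+t).
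$$

If $t\le\nu_k/(16C_1^2)$, then $W_k\ge\nu_k/2$ on this event, and $|R_k|=|\nu_k-W_k||U_k|/W_k\le8C_1^2t$. Otherwise, $|\hat\epsilon_k-\epsilon_k|\le2$ gives $|R_k|\le10C_1^2t$. Integrating this tail bound proves the claim. ∎

### B.2 Proof of Theorem 1

Put $r=L/n$, $\lambda=\lambda_r$, $\rho=r/\lambda$, and $\theta=\sqrt\gamma/2$. Note that $L\ge D\ge1$. Call a cell *rare* if $\pi_k<\theta\lambda$, *common* if $\pi_k>\lambda/\theta$, and *critical* otherwise. Let $K$ be the number of critical cells. The bound $P[\lambda/(\lambda+\pi_S)]\le\rho$ and the definition of $D$ give

$$
\begin{gathered}
P(\text{rare})\le2\rho,\qquad P(\text{not common})\le2\rho/\theta,\qquad P[\mathbf 1_{\rm com}/\pi_S]\le2\rho/\lambda,\\
\sum_{k\text{ common}}1/\pi_k\le2D\theta/\lambda,\qquad K\le3D\log_2(1/\theta).
\end{gathered}\tag{12}
$$

**Reduction to finitely many means.** Define

$$
\phi=\mathbf 1_{\rm rare}+\mathbf 1_{\rm com}\Big\{\mu_S+\frac A{\pi_S}(Y-\mu_S)\Big\},\qquad
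F=P_n[\phi]+\sum_{k\text{ critical}}\hat p_k\bar Y_k.
$$

Apply (10) to the rare and critical cells, and the second identity in (11) to the common cells. Since $\bar Y_k\le1$ and $\psi(\bar P)=P[\mu_S]$,

$$
\hat\psi-\psi-B\le F-\psi(\bar P)+E_1+E_2+E_3,
$$

where

$$
\begin{gathered}
E_1=(P_n-P)\Big[\mu^\dagger-\mu_S+\mathbf 1_{\rm com}\frac A{\pi_S}\{v(Y-\mu^\dagger)-(Y-\mu_S)\}\Big],\\
E_2=C\gamma P_n(\text{not common}),\qquad E_3=\frac1n\sum_{k\text{ common}}\frac{|R_k|}{\pi_k}.
\end{gathered}
$$

Each of the following three bounds fails with probability at most $e^{-3L}$.

1. By (4), (10), and (12), the function in $E_1$ is bounded by $C\gamma/\lambda$ and has second moment at most $C\gamma^2\rho/\lambda$. Bernstein's inequality gives $E_1\le C\gamma(\sqrt{r\rho/\lambda}+r/\lambda)\le C\gamma\rho$.
2. The same inequality gives $E_2\le C\gamma(\rho/\theta+r)\le C\theta\rho$.
3. On common cells, the numbers $a_k=\lambda/(\theta\pi_k)$ are at most one and sum to at most $2D$. Lemma 2 and Jensen's inequality give $\mathbb E\exp(\sum_ka_k|R_k|/C)\le e^{2D}$. Hence $E_3\le C\theta(2D+3L)/(n\lambda)\le C\theta\rho$.

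Since $3e^{-3L}\le e^{-L}/2$, with probability at least $1-e^{-L}/2$,

$$
\hat\psi-\psi-B\le F-\psi(\bar P)+C\theta\rho.\tag{13}
$$

**A nearby law that reproduces the means.** We use two standard facts about a bounded variable $\chi$ with law $P'$ and Cramér transform $I'$. First, $I'(m)=\min\{\mathrm{KL}(Q'\|P'):Q'[\chi]=m\}$ whenever it is finite. Second, Chernoff's inequality in each direction shows that the mean $\bar\chi$ of $N$ independent copies satisfies

$$
\Pr\{NI'(\bar\chi)>t\}\le2e^{-t}.\tag{14}
$$

Partition the range of $(S,A,Y)$ into $2K+1$ sets: the sets $\{S=k,A=a\}$ for critical $k$ and $a\in\{0,1\}$, and the set where $S$ is not critical. Let $\chi=Y$ on the first $2K$ sets and $\chi=\phi$ on the last. Construct a law $Q$ that gives each set its empirical frequency. Within each occupied set, let $Q$ minimize the divergence from the conditional law of $\bar P$, subject to matching the sample mean of $\chi$.

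By the chain rule, $n\,\mathrm{KL}(Q\|\bar P)$ is a multinomial divergence plus one Cramér term per set. Revealing the counts one at a time writes the multinomial term as $2K$ binomial terms, as in [1]. There are at most $4K+1$ terms in total. Each satisfies (14) conditionally on the preceding ones, so its conditional exponential moment of order $1-\theta$ is at most $2/\theta$. By Markov's inequality, with probability at least $1-e^{-L}/2$,

$$
n\,\mathrm{KL}(Q\|\bar P)\le\frac{L+\log2+(4K+1)\log(2/\theta)}{1-\theta}\le(1+C\theta)L.\tag{15}
$$

The last step uses (12) and $D\log^2(2/\theta)\le CD/\theta\le C\theta L$.

**Comparison with the estimand.** Let $q_k,\pi_k^Q,\mu_k^Q$ be the cell parameters of $Q$, taking $\mu_k^Q=1$ when $\pi_k^Q=0$. By construction, $Q[\phi]=P_n[\phi]$, and $q_k\mu_k^Q=\hat p_k\bar Y_k$ on critical cells.

Obtain $Q'$ from $Q$ by setting the propensity to zero and the outcome mean to one on the rare cells. Then

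$$
F=\psi(Q')+\sum_{k\text{ common}}q_k\frac{(\pi_k^Q-\pi_k)(\mu_k^Q-\mu_k)}{\pi_k}.
$$

On the event (15), inequality (5) bounds the sum by $(4\theta/\lambda)\mathrm{KL}(Q\|\bar P)\le C\theta\rho$. Also $Q(\text{rare})\le C\rho$ by (6) and (12). Therefore

$$
\mathrm{KL}(Q'\|\bar P)\le\mathrm{KL}(Q\|\bar P)+\sum_{k\text{ rare}}q_k\log\frac1{1-\pi_k}
\le(1+C\theta)r+C\theta\lambda\rho\le(1+C\theta)r.
$$

It follows that $F-\psi(\bar P)\le\omega((1+C\theta)r;\bar P)+C\theta\rho$. Together with (13), this proves the upper-tail bound.

The argument uses only that $\hat\mu$ and $\log\hat\pi$ vary by at most $\gamma$ on each cell. It therefore applies to $1-Y(1)$ and $1-\hat\mu$ with the same cells, which gives the lower tail. Lemma 1 applied to $\bar P$ gives the two-sided bound. ∎

### B.3 Proof of Proposition 1

The number of cells is bounded and $\pi_k\ge\eta$. By (11) and Lemma 2,

$$
\hat\psi-\psi=(P_n-P)\Big[\mu^\dagger+\frac{Av}{\pi_S}(Y-\mu^\dagger)\Big]+B+O_P(n^{-1}).
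$$

We have $v/\pi_S=1/(\hat\pi P[\pi^\star/\hat\pi\mid S])$ and $\epsilon_S=P[w(\mu^\star-\hat\mu)\mid S]$. These are bounded, and converge in $L_2(P)$, in probability, to $1/\pi^\star$ and zero. Conditional Chebyshev replaces the bracket by $\mu^\star+A(Y-\mu^\star)/\pi^\star$ at a cost of $o_P(n^{-1/2})$. Finally, $|B|\le C\|\hat\pi-\pi^\star\|_2\|\hat\mu-\mu^\star\|_2=o_P(n^{-1/2})$, and the central limit theorem applies. ∎

## Appendix C. Proof of Theorem 2

Constants $C$ may now depend on $\eta$. We first transfer alternatives from $\bar P$ to $P$.

**Lemma 3 (Lifting).** *Under Assumption 1, for each $r>0$ there is a law $Q$ such that $\pi_Q/\pi^\star$ is constant on each cell with values in $[\eta,1]$, and*

$$
\mathrm{KL}(Q\|P)\le(1+C\gamma)r,\qquad \psi(Q)-\psi\ge\omega(r;\bar P)-C\gamma\rho(r).
$$

*Proof.* Choose a feasible $\bar Q$ within $\gamma\rho(r)$ of the supremum in $\omega(r;\bar P)$, with parameters $(q_k,\pi_k',m_k)$. Replacing $m_k$ by $\max(m_k,\mu_k)$ cannot lower the mean or raise the divergence. We may then choose $\pi_k'$ as in (8). Since $\mathrm{kl}(m_k,\mu_k)\le\log(1/\eta)$, we can write

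$$
m_k=\mu_k+t_k(1-\mu_k),\qquad \pi_k'=(1-u_k)\pi_k,\qquad t_k\in[0,1],\quad u_k\in[0,1-\eta].
$$

On cell $k$, define $dQ_X/dP_X=q_k/p_k$, $\mu_Q=\mu^\star+t_k(1-\mu^\star)$, and $\pi_Q=(1-u_k)\pi^\star$.

Taylor's formula gives

$$
\mathrm{kl}(m+t(1-m),m)=\int_0^t\frac{(t-s)(1-m)}{(1-s)\{m+s(1-m)\}}\,ds.
$$

With $m=1-\pi$ and $t=u$, the same formula gives $\mathrm{kl}((1-u)\pi,\pi)$. Each of $\mu^\star$, $1-\mu^\star$, $\pi^\star$, and $1-\pi^\star$ is within a factor $1+C\gamma$ of its cell-level counterpart. Thus, for every $(t,u)\in[0,1]^2$, the conditional divergence at $x$ is within a factor $1+C\gamma$ of the cell-level divergence. The covariate divergences are equal, so the first bound follows.

Let $\tilde\mu_k=P[\mu^\star\mid S=k]$, so that $|\tilde\mu_k-\mu_k|\le3\gamma$. Then

$$
\{\psi(Q)-\psi\}-\{\psi(\bar Q)-\psi(\bar P)\}=\sum_k(q_k-p_k-q_kt_k)(\tilde\mu_k-\mu_k).
$$

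Since $t_k\le(m_k-\mu_k)/\eta$, inequality (7) applied to $\bar P$ bounds this by $C\gamma\rho(r)$ in absolute value. ∎

To prove the theorem, apply Lemma 3 with $r=L/\{(1+C\gamma)n\}$, taking $C$ large enough that $n\,\mathrm{KL}(Q\|P)\le(1-2\gamma)L$. The law $Q$ belongs to $\mathcal M$. By regularity, the event $E=\{T\ge\psi(Q)-M\rho(1/n;Q)\}$ has $Q^n(E)\ge1-\gamma$. The data-processing inequality gives

$$
(1-\gamma)\log\frac1{P^n(E)}\le n\,\mathrm{KL}(Q\|P)+\log2\le(1-\gamma)L.
$$

Hence $P^n(E)\ge e^{-L}$.

It remains to bound $\rho(1/n;Q)$. For $\lambda=\lambda_{1/n}$, we have $\lambda/(\lambda+\pi_Q)\le g_\lambda/\eta$. Using (6) with $t=M/\gamma$,

$$
M\rho(1/n;Q)\le M\rho(1/n)+\frac M\eta Q[g_\lambda]\le\frac\gamma\eta\cdot\frac Ln+C'\rho(1/n).
$$

Since $L/n\le\rho(L/n)$, the event $E$ is contained in the event in the theorem. ∎

## Appendix D. Proof of Corollary 1

**Part (a).** Lemmas 1 and 3 give $\omega(r;\bar P)\le\Omega((1+C\gamma)r)+C\gamma\rho(r)$. Taking $m=\mu^\star$ in (1) shows that $\Lambda\ge0$, so $\Omega(Kr)\le K\Omega(r)$ for $K\ge1$. Lemma 1 also gives $\rho(L/n)\le\Omega(L/n)/\eta$. Substitute these bounds into Theorem 1.

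**The entries of Table 1.** Let $h_\lambda(x)=\max_m\{\lambda(m-\mu^\star)-J_x(m)\}$. By (5), $J_x(m)\ge\pi^\star(m-\mu^\star)^2/8$. Hence $0\le h_\lambda\le\min(\lambda,2\lambda^2/\pi^\star)$, and every maximizer satisfies $0\le m-\mu^\star\le8\lambda/\pi^\star$. Expanding $\Lambda(\lambda)=\log P[e^{\lambda(\mu^\star-\psi)+h_\lambda}]$ gives

$$
\Lambda(\lambda)=(1+O(\lambda))\big\{\tfrac12\lambda^2\mathrm{Var}(\mu^\star)+P[h_\lambda]\big\}.\tag{16}
$$

A quadratic expansion of $J_x$ shows that $h_\lambda\sim\lambda^2\mu^\star(1-\mu^\star)/(2\pi^\star)$ uniformly as $\lambda/\pi^\star\to0$. Dominated convergence now gives the first row.

For the other rows, split the expectation at $\pi^\star=K\lambda$, let $\lambda\to0$, and then let $K\to\infty$.

In the second row, the part below the split is $O(K\lambda^2)$. Above the split, we use the quadratic expansion and

$$
P[\mu^\star(1-\mu^\star)/\pi^\star;\ \pi^\star>K\lambda]\sim\kappa\sigma_0^2\log(1/\lambda).
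$$

In the third row, the part above the split is $O(K^{\alpha-1}\lambda^{1+\alpha})$. Below it, $h_\lambda=\lambda\{H(\pi^\star/\lambda)+o(1)\}$ uniformly. On $[0,K]$, the law of $\pi^\star/\lambda$ multiplied by $\lambda^{-\alpha}$ converges weakly to $\kappa\alpha s^{\alpha-1}ds$. Since $H$ is continuous, $P[h_\lambda]\sim I\lambda^{1+\alpha}$.

Minimizing $(r+\Lambda(\lambda))/\lambda$ gives the last column of the table.

**Part (b).** In every row, $\Lambda$ is regularly varying at zero with some index $\beta\in(1,2]$, and $\Lambda(\lambda)\ge c\lambda^2$ for small $\lambda$. Define $\bar\Lambda$ and $\bar h_\lambda$ from $\bar P$. The divergence comparison in Lemma 3 gives $\bar h_\lambda\le h_{(1+C\gamma)\lambda}$ and $h_\lambda\le\bar h_{(1+C\gamma)\lambda}$ pointwise. Also $|\mathrm{Var}(\mu_S)-\mathrm{Var}(\mu^\star)|\le C\gamma$. Applying (16) to both laws yields $\bar\Lambda(\lambda)=(1+O(\gamma))\Lambda(\lambda)$ for all small $\lambda$.

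In each cell, choose $m_k$ maximizing $\lambda m-J_k(m)$, where $J_k$ is (8) for $\bar P$. Take the corresponding propensity from (8), and set $q_k\propto p_ke^{\lambda m_k-J_k(m_k)}$. The resulting law $\bar Q$ attains equality in (9) for $\bar P$. Write $a=\psi(\bar Q)-\psi(\bar P)$. Applying (9) at $(1+s)\lambda$ with $s=\pm\sqrt\gamma$ gives, for small $\lambda$,

$$
s\lambda a\le\bar\Lambda((1+s)\lambda)-\bar\Lambda(\lambda)=\{\beta s+O(\gamma)\}\Lambda(\lambda).
$$

Consequently,

$$
\lambda a=\{\beta+O(\sqrt\gamma)\}\Lambda(\lambda),\qquad \mathrm{KL}(\bar Q\|\bar P)=\{\beta-1+O(\sqrt\gamma)\}\Lambda(\lambda).
$$

For small $r$, choose $\lambda$ with $(\beta-1)\Lambda(\lambda)=(1-C\sqrt\gamma)r$, where $C$ is large enough to make the divergence at most $r$. After enlarging $C$,

$$
\omega(r;\bar P)\ge a\ge(1-C\sqrt\gamma)\frac{r+\Lambda(\lambda)}\lambda\ge(1-C\sqrt\gamma)\Omega(r).
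$$

Finally, Table 1 gives $\rho(1/n)\le\Omega(1/n)/\eta=o(\Omega(L_n/n))$. Theorem 2 completes the proof. ∎

## Appendix E. Proof of Theorem 3

**Part (a).** Here $B=0$, $D\le C\gamma^{-2}$, and $|\hat\psi-\psi|\le2$. We may therefore assume $k\rho_n\le2$. Apply the two-sided bound in Theorem 1 with $L=ck^{1+1/\alpha}\le n$, using $\rho(L/n)\le C\rho_nL^{\alpha/(1+\alpha)}$. The prefactor $C$ covers the case $L<D/\gamma$.

**Part (b).** Let $\tau=Kn^{-1/(1+\alpha)}$, with $K$ large enough that $\eta P(\pi^\star\le\tau)\ge3M\rho_n$. The regression $\mu'=\mu^\star+\eta\mathbf 1\{\pi^\star\le\tau\}$ raises the estimand by at least $3M\rho_n$. Couple samples from the two laws so that they share covariates and assignments, $Y'\ge Y$, and outcomes differ only where $\pi^\star\le\tau$. With probability at least $0.8$, the two values of $T$ satisfy $T'-T\ge M\rho_n$.

The number of units with $A=1$ and $\pi^\star\le\tau$ has mean at most a constant $K'$. It exceeds $10K'$ with probability at most $0.1$. Thus, with probability at least $0.7$, some unit with $A=1$ has its covariate in

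$$
G=\{x:\pi^\star(x)\le\tau,\ \phi_n(x,1,1)-\phi_n(x,1,0)\ge2cn\rho_n\},\qquad c=M/(20K').
$$

It follows that $p=P(A=1,X\in G)$ satisfies $0.7\le np\le K'$. The sample contains exactly $k$ such units with probability

$$
\binom nkp^k(1-p)^{n-k}\ge(0.7/k)^ke^{-2K'}.
$$

Condition on all data except their $k$ outcomes. Those outcomes are all zero with probability at least $\eta^k$, and all one with probability at least $\eta^k$. The two resulting values of $T$ differ by at least $2ck\rho_n$, so one is at distance at least $ck\rho_n$ from $\psi$. The claim follows because $e^{-2K'}(0.7\eta/k)^k\ge e^{-Ck\log k}$ for $k\ge2$.

**Part (c).** Consider the event that $A_1=Y_1=1$, $\pi^\star(X_1)\le n^{-1-2/\alpha}$, and $\pi^\star(X_i)>n^{-2/\alpha}$ for all $i>1$. It has probability at least $n^{-C}$. If $\tilde\mu\le1/2$ everywhere on this event, then

$$
\sum_i\frac{A_i\{Y_i-\tilde\mu(X_i)\}}{\pi^\star(X_i)}\ge\tfrac12n^{1+2/\alpha}-\tfrac12(n-1)n^{2/\alpha}>0,
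$$

which contradicts (2). Hence $\tilde\mu\ge1/2$ everywhere, and the error is at least $1/4$. ∎

**The typical error of AIPW.** We finish with the bound used in Section 4.2. For any imputation $f\in[0,1]$, the error of AIPW with known propensities is

$$
(P_n-P)[Y(1)]+P_n[(A/\pi^\star-1)(Y(1)-f)].
$$

The first term has mean absolute value at most $n^{-1/2}\le2\rho(1/n)$. Split the second at $\lambda=\lambda_{1/n}$. By (4), the part with $\pi^\star\le\lambda$ has mean absolute value at most $2P(\pi^\star\le\lambda)\le4\rho(1/n)$. The remaining part is centered and has variance at most $P[1/\pi^\star;\pi^\star>\lambda]/n\le2\rho(1/n)^2$. The mean absolute error is therefore $O(\rho(1/n))$. ∎
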